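# A minimax optimal iterated smoothing algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated smoothing estimates the score and observed information of a partially observed Markov process from the smoothed moments of artificially perturbed parameters. For random walk perturbations of size $\tau$, Nguyen and Ionides (2017) proved an error bound of order $\tau^2$, leaving open its dependence on the length $N$ of the time series. Their constant can be as large as $N^2$. We restart the random walk on short overlapping windows and combine a fixed number of perturbation scales. For mixing models of smoothness $\beta$, the error in the $k$th derivative of the log likelihood, $k=1,2$, then becomes $O(N\tau^{\beta-k})$, uniformly in $N$. A particle implementation with an expected budget of $B$ simulated transitions has mean squared error $O(N^2B^{-(\beta-k)/\beta})$, even when $B$ is much smaller than $N$. For analytic models, a variant attains $O(N^2(\log B)^{2k}/B)$. We prove that both rates are optimal up to constants among all algorithms that use independent draws from the simulator.

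**Keywords** Iterated smoothing; Sequential Monte Carlo; State space model; Observed information; Minimax rate

## 1 Introduction

Many partially observed Markov process (POMP) models in ecology, epidemiology and economics are specified by a program that simulates the latent dynamics. Inference methods that need this simulator, but not its transition density, are called plug-and-play. Ionides et al. (2006, 2011) obtained a plug-and-play approximation to the score by perturbing the parameters and filtering. Doucet et al. (2013) used smoothing and white noise perturbations of size $\tau$ to approximate both the score and the observed information with error $O(\tau^2)$. Nguyen and Ionides (2017, Theorems 3–6) proved the same order for random walk perturbations, and based their algorithm IS2 on this result. They treated the series length as fixed and did not obtain a rate for the total error in terms of computational effort.

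For a fixed dataset, the 2015 revision of Doucet et al. (2013) gives mean squared errors of order $B^{-2/3}$ for the score and $B^{-1/2}$ for the information, where $B$ is the Monte Carlo effort. It also combines two perturbation scales to reduce the bias to $o(\tau^2)$. Other developments address different questions. Ionides et al. (2015) and Chen et al. (2024) maximize the likelihood without estimating its derivatives. Aicher et al. (2019) estimate the score from buffered subsequences, using derivatives of the transition density. Tan et al. (2024) require a differentiable simulator. Shi and Rojas (2026) use a simulator alone, but estimate the expected information of a finite-alphabet source.

We make three contributions. First, we improve the approximation theorems of Nguyen and Ionides (2017) to any order permitted by the smoothness of the model, with a constant linear in $N$ (Theorem 2). Second, we bound the total error of a particle implementation, with no condition relating the budget to $N$ (Theorems 3 and 4). Third, we prove matching lower bounds (Theorem 5). One consequence is that, for an analytic mixing model, a local Newton iteration finds the maximum likelihood estimate to within $N^{-1/2}$ using $O(N\log^2N)$ simulated transitions.

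Several of our tools are borrowed. Combining scales is Richardson extrapolation, applied in this setting by Doucet et al. (2013). The windows follow the fixed-lag and buffering ideas of Olsson et al. (2008) and Aicher et al. (2019). Particle bias is removed by the randomized multilevel method of Rhee and Glynn (2015) and Blanchet et al. (2019). The exponent $(\beta-k)/\beta$ is familiar from work on noisy function evaluations (Polyak and Tsybakov 1990; Lam et al. 2020; Akhavan et al. 2026). What is new is that smoothed perturbed parameters attain it for POMP models, with no loss due to the series length, the particle bias or the smoothing lag.

Section 2 sets up the problem. Section 3 treats a general latent variable model, and Sect. 4 gives the algorithm and main theorems for POMP models. Section 5 contains examples and Sect. 6 concludes. All proofs are in the appendix.

## 2 Notation and problem definition

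The latent Markov chain $X_{0:N}$ has initial law $\mu(dx_0;\phi)$ and transition densities $f_n(x_n\mid x_{n-1};\phi)$ with respect to a probability measure $\lambda$. The parameter is $\phi\in\mathbb R^d$. The data $y^*_{1:N}$ are fixed, and $g_n(x;\phi)$ is the density of $y_n^*$ given $X_n=x$. The log likelihood is

$$\ell(\phi)=\log\int\mu(dx_0;\phi)\prod_{n=1}^Nf_n(x_n\mid x_{n-1};\phi)\,g_n(x_n;\phi)\,\lambda(dx_n).$$

We wish to estimate $\nabla^k\ell(\theta)$ at a given $\theta$. This is the score for $k=1$ and minus the observed information for $k=2$. We write $|\cdot|$ for the Euclidean or Frobenius norm. Our assumptions concern the ball $U=\{\phi:|\phi-\theta|\le1\}$, and any other radius is covered by rescaling the parameter.

A *simulator call* returns a fresh independent draw from $\mu(\cdot\,;\phi)$ or $f_n(\cdot\mid x;\phi)$. A *plug-and-play estimator with budget $B$* is a randomized algorithm that makes at most $B$ calls in expectation. It may choose $(n,x,\phi)$ adaptively and may evaluate each $g_n$ freely. For comparison, a particle filter with $J$ particles makes $(N+1)J$ calls.

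Fix $\beta>1$, and put $q=\lceil\beta\rceil-1$ and $p=\lceil\beta/2\rceil$. In every statement involving $\beta$, we take $k\in\{1,2\}$ with $k<\beta$.

**Definition 1** A measurable real function $F$ on a finite-dimensional normed space is *$(\beta,H)$-smooth at $u_0$* if there are homogeneous polynomials $P_j$ of degree $j=1,\dots,q$ such that, for $\|u\|\le1$,

$$|P_j(u)|\le H\|u\|^j,\qquad\Big|F(u_0+u)-F(u_0)-\sum_{j=1}^qP_j(u)\Big|\le H\|u\|^\beta.$$

A function with $\lceil\beta\rceil$ continuous derivatives has this property for some $H$. We read $\nabla F(u_0)$ and $\nabla^2F(u_0)$ from $P_1$ and $2P_2$. They are the usual derivatives whenever those exist.

Unless stated otherwise, the positive constants $C$, $\tau_*$ and $B_*$ depend only on $d$, $\beta$ and the constants $R_0$, $K$, $A$ in the assumptions below. They never depend on $N$. The value of $C$ may change between lines.

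## 3 Extrapolated perturbations and a latent variable model

Consider a model with finitely many components, each given its own copy of the parameter. The extended parameter $\vartheta=(\vartheta_n)$ carries the norm $\|\vartheta\|=\max_n|\vartheta_n|$. Let $F(\vartheta)$ be the extended log likelihood and write $\iota\phi=(\phi,\dots,\phi)$, so that $\ell(\phi)=F(\iota\phi)$. Perturbations are built from a law $\psi$ chosen by the user.

**Assumption 1** The law $\psi$ is symmetric, is supported in $\{z\in\mathbb R^d:|z|\le R_0\}$, and has the moments of $\mathcal N(0,I_d)$ up to order four.

For example, the coordinates may be independent, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$.

Let $W=\iota Z+W^\circ$, where $Z\sim\psi$ and $W^\circ$ is symmetric and independent of $Z$. At scale $\sigma$ the perturbed parameter is $\iota\theta+\sigma W$, and conditioning on the data gives

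$$\check{\mathbb E}_\sigma[\varphi(Z)]=\frac{\mathbb E[\varphi(Z)\,e^{F(\iota\theta+\sigma W)}]}{\mathbb E[e^{F(\iota\theta+\sigma W)}]}.$$

Define

$$M_1(\sigma)=\check{\mathbb E}_\sigma[Z],\qquad M_2(\sigma)=\check{\mathbb E}_\sigma[ZZ^\top]-M_1(\sigma)M_1(\sigma)^\top-I_d.\tag{1}$$

After standardizing the initial perturbation, Theorems 3 and 4 of Nguyen and Ionides (2017) state that $\tau^{-k}M_k(\tau)=\nabla^k\ell(\theta)+O(\tau^2)$ when $W$ is a random walk. We combine $p$ scales:

$$D_k=\sum_{j=1}^pa_j\,(j\tau)^{-k}M_k(j\tau),\qquad a_j=\prod_{1\le i\le p,\ i\ne j}\frac{i^2}{i^2-j^2}.\tag{2}$$

**Theorem 1** *Suppose Assumption 1. Let $F$ be $(\beta,H)$-smooth at $\iota\theta$ and let $\|W\|\le R$, where $H,R\ge1$. If*

$$8p(q+1)HR\,\tau\le1,\tag{3}$$

*then, with $C$ depending only on $d$, $\beta$ and $R_0$,*

$$|D_k-\nabla^k\ell(\theta)|\le C\tau^{-k}\Big\{H\tau^\beta\,\mathbb E\|W\|^\beta+(HR\tau)^{\beta+1}\Big\}.\tag{4}$$

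*Proof.* Appendix A.1.

No mixing is needed here. With the four continuous derivatives assumed by Nguyen and Ionides (2017), two scales already reduce the error in the score to $O(\tau^3)$.

The dependence of (4) on $H$ is essential for what follows. The first term is linear in $H$, while the nonlinear term carries an extra power of $\tau$. The nonlinear term is therefore negligible on a stretch of data whose length is logarithmic in $1/\tau$.

## 4 A blocked iterated smoothing algorithm

For $0\le s<t\le N$, the *window* $(s,t)$ is the model restarted from $\mu$ at time $s$ and observed at times $s+1,\dots,t$. Its extended log likelihood is

$$\check\ell_{s,t}(\vartheta_{s:t})=\log\int\mu(dx_s;\vartheta_s)\prod_{n=s+1}^tf_n(x_n\mid x_{n-1};\vartheta_n)\,g_n(x_n;\vartheta_n)\,\lambda(dx_n).$$

Put $\ell_{s,t}(\phi)=\check\ell_{s,t}(\iota\phi)$, so that $\ell=\ell_{0,N}$. For an empty window $(s,s)$, the log likelihood and all estimates are zero.

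**Assumption 2** There is $K\ge1$ such that every $\check\ell_{s,t}$ is $(\beta,K(t-s))$-smooth at $\iota\theta$.

**Assumption 3** There is $A\ge2$ such that, for all $n,x,x'$ and all $\phi\in U$,

$$A^{-1}\le f_n(x'\mid x;\phi)\le A,\qquad0<\sup_xg_n(x;\phi)\le A\int g_n(x;\phi)\,\lambda(dx)<\infty.$$

These are time-uniform counterparts of Assumptions 5 and 8 of Nguyen and Ionides (2017). Section 5.2 derives Assumption 2 from smoothness of the model densities.

On the window $(s,t)$, we perturb the parameter by the random walk

$$\check\Theta_n=\theta+\sigma W_n,\qquad W_n=Z_s+\sum_{i=s+1}^n\tau_iZ_i,\qquad s\le n\le t,\tag{5}$$

where the $Z_i$ are independent with law $\psi$, and $\tau_i\in[0,1]$. Let $M_k^{s,t}$ and $D_k^{s,t}$ be given by (1) and (2), with $F=\check\ell_{s,t}$ and $Z=Z_s$.

Choose the lag

$$L=\min\big\{N,\ \lceil A^2\beta\log(1/\tau)\rceil\big\}.\tag{6}$$

Divide the data into $T=\lceil N/L\rceil$ blocks. For $i=1,\dots,T$, set

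$$r_i=(i-1)L,\qquad t_i=\min(iL,N),\qquad s_i=\max(r_i-L,0).\tag{7}$$

Block $i$ consists of the times in $(r_i,t_i]$, and the times in $(s_i,r_i]$ form its buffer. We subtract the contribution of each buffer:

$$D_k^L=\sum_{i=1}^T\big(D_k^{s_i,t_i}-D_k^{s_i,r_i}\big).$$

**Theorem 2** *Suppose Assumptions 1–3, and let $\nu^2=1+L\max_n\tau_n^2$. For all $N\ge1$ and $0<\tau\le\tau_*$,*

$$|D_k^L-\nabla^k\ell(\theta)|\le C\,\nu^\beta N\tau^{\beta-k}.$$

*In particular, the error is at most $CN\tau^{\beta-k}$ if $\tau_n\le L^{-1/2}$ for every $n$.*

*Proof.* Appendix A.2.

To obtain numerically stable estimates, Theorems 5 and 6 of Nguyen and Ionides (2017) take $\tau_n=O(\tau^2)$. Here the increments may be of order $\{\log(1/\tau)\}^{-1/2}$ with no loss. Increments as large as the initial perturbation, which are what IS2 uses, cost only a power of $\log(1/\tau)$.

We now turn to the Monte Carlo approximation. A *run* on a window is a bootstrap particle filter (Gordon et al. 1993) for the state $(Z_s,\check\Theta_n,X_n)$, with $L$ particles and multinomial resampling at every step. Let $\hat{\mathcal L}$ be its likelihood estimate and $w_j$ its final normalized weights. The output of the run is

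$$V=\hat{\mathcal L}\cdot\Big(1,\ \sum_jw_jZ_{s,j},\ \sum_jw_jZ_{s,j}Z_{s,j}^\top\Big),$$

with $V=0$ if all weights vanish at some step. Define

$$\Phi(w,u,G)=\Big(\frac uw,\ \frac Gw-\frac{uu^\top}{w^2}-I_d\Big)\quad\text{for }w>0,\qquad\Phi(0,0,0)=0.\tag{8}$$

Unbiasedness of the unnormalized particle filter gives $\Phi(\mathbb EV)=(M_1^{s,t}(\sigma),M_2^{s,t}(\sigma))$.

We estimate $\Phi(\mathbb EV)$ as in Blanchet et al. (2019). Draw $\Lambda$ with $\mathbb P(\Lambda=l)=2\cdot3^{-l}$ for $l\ge1$, and draw independent copies $V_0,V_1,\dots,V_{2^\Lambda}$ of $V$. Let $\bar V'$ and $\bar V''$ be the averages of the two halves of $V_1,\dots,V_{2^\Lambda}$, and put

$$\hat\Phi=\Phi(V_0)+\frac{3^\Lambda}2\left\{\Phi\Big(\frac{\bar V'+\bar V''}2\Big)-\frac{\Phi(\bar V')+\Phi(\bar V'')}2\right\}.\tag{9}$$

This uses five runs on average.

---

**Algorithm 1** Blocked iterated smoothing: the derivative estimates

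**Input:** $\theta$; $\beta$; $A$; scales $\tau$ and $\tau_{1:N}$; budget $B$; simulators for $\mu$ and $f_n$; evaluator for $g_n$.

**Output:** estimates $\hat D_k$ of $\nabla^k\ell(\theta)$.

1. Define $L$ and the blocks by (6) and (7). Set $n_B=\lfloor B/(30pL^2)\rfloor$.
2. Repeat independently $n_B$ times:
   - Draw $i$ uniformly from $\{1,\dots,T\}$.
   - For $j=1,\dots,p$ and each of the windows $(s_i,t_i)$ and $(s_i,r_i)$, compute $(\hat M_1(j\tau),\hat M_2(j\tau))$ from (8) and (9), using runs at scale $\sigma=j\tau$.
   - Record $T\sum_{j=1}^pa_j(j\tau)^{-k}\{\hat M_k^{s_i,t_i}(j\tau)-\hat M_k^{s_i,r_i}(j\tau)\}$.
3. Return the average $\hat D_k$ of the recorded values.

---

**Theorem 3** *Suppose Assumptions 1–3, $0<\tau\le\tau_*$ and $B\ge30pL^2$. Algorithm 1 has budget $B$, and*

$$\mathbb E\hat D_k=D_k^L,\qquad\mathbb E|\hat D_k-D_k^L|^2\le\frac{CN^2}{B\,\tau^{2k}}.$$

*If $\tau=B^{-1/(2\beta)}$ and $\tau_n\le L^{-1/2}$ for every $n$, then for all $N\ge1$ and $B\ge B_*$,*

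$$\mathbb E|\hat D_k-\nabla^k\ell(\theta)|^2\le CN^2B^{-(\beta-k)/\beta}.\tag{10}$$

*Proof.* Appendix A.3.

The same $\tau$ and the same simulations serve for both derivatives. No logarithm appears in (10) because the lag cancels: a replicate costs $O(L^2)$ and has variance $O\{(N/L)^2\tau^{-2k}\}$.

Many models depend analytically on their parameters, which permits a faster rate.

**Assumption 4** There is $K\ge1$ such that every function $v\mapsto\ell_{s,t}(\theta+v)-\ell_{s,t}(\theta)$ extends holomorphically to the open unit ball of $\mathbb C^d$, with modulus at most $K(t-s)$.

For such models we keep the windows and the estimator (9), but apply it to log likelihood ratios in place of moments. The construction is explicit and is given in the proof.

**Theorem 4** *Suppose Assumptions 3 and 4, and let $k\in\{1,2\}$. For all $N\ge1$ and $B\ge B_*$, there is a plug-and-play estimator $\tilde D_k$ with budget $B$, tuned using only $K$ and $A$, such that*

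$$\mathbb E|\tilde D_k-\nabla^k\ell(\theta)|^2\le CN^2\,\frac{(\log B)^{2k}}B.$$

*Proof.* Appendix A.4.

Both rates are optimal, jointly in $N$ and $B$.

**Theorem 5** *Fix $K\ge1$, $A\ge2$, $N\ge1$ and $B\ge1$. Let $\hat D$ be any plug-and-play estimator with budget $B$.*

*(a) Some model satisfying Assumptions 2 and 3 has*

$$\mathbb E|\hat D-\nabla^k\ell(\theta)|^2\ge\frac{N^2}{2400}\,B^{-(\beta-k)/\beta}.$$

*(b) For $k\in\{1,2\}$, some model satisfying Assumptions 3 and 4 has*

$$\mathbb E|\hat D-\nabla^k\ell(\theta)|^2\ge\frac{N^2}{2400}\,\frac{(\frac12\log B)^{2k}}B.$$

*Proof.* Appendix A.5.

It follows that the exponent in Theorem 2 cannot be raised, since the variance bound of Theorem 3 would then contradict part (a). Part (b) excludes any unbiased estimator whose variance and expected cost are bounded over the analytic class, since averaging it would give the rate $1/B$.

Finally, we iterate. Let $\mathcal B$ be a closed ball containing a point $\hat\theta$ with $\nabla\ell(\hat\theta)=0$, and fix $\alpha>0$ and $\theta_0\in\mathcal B$. At iteration $m$, estimate the derivatives at $\theta_{m-1}$ as in (10), with budget $B_m=2^mB_0$. Let $\hat{\mathcal I}_m$ be $-\hat D_2/N$ with its eigenvalues below $\alpha$ raised to $\alpha$, and set

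$$\theta_m=\operatorname{proj}_{\mathcal B}\big(\theta_{m-1}+\hat{\mathcal I}_m^{-1}\hat D_1/N\big).$$

The total expected cost of the first $m$ iterations is $O(B_m)$.

**Corollary 1** *Let $\beta>2$, and suppose Assumptions 1–3 hold with the same constants at every $\theta\in\mathcal B$. Suppose $\ell$ is twice continuously differentiable on $\mathcal B$, and that $\mathcal I=-\nabla^2\ell/N$ satisfies $\mathcal I(\phi)\succeq\alpha I_d$ and $|\mathcal I(\phi)-\mathcal I(\phi')|\le\alpha/5$ there. There are $B_0$ and $C$, depending also on $\alpha$ and the radius of $\mathcal B$, such that*

$$\mathbb E|\theta_m-\hat\theta|^2\le CB_m^{-(\beta-1)/\beta}.$$

*With Assumption 4 in place of Assumption 2, and the estimators of Theorem 4, the bound is $C(\log B_m)^2/B_m$.*

*Proof.* Appendix A.6.

A root mean squared error of $N^{-1/2}$ thus costs $O(N^{\beta/(\beta-1)})$ simulator calls, or $O(N\log^2N)$ for analytic models. Table 1 compares the derivative estimates with earlier ones.

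**Table 1** Orders of error for the score and the observed information, respectively

| Result | Approximation error | Mean squared error |
|---|---|---|
| Doucet et al. (2013), fixed $N$ | $\tau^2$, $\tau^2$ | $B^{-2/3}$, $B^{-1/2}$ |
| Nguyen and Ionides (2017), fixed $N$ | $\tau^2$, $\tau^2$ | not given |
| Theorems 2 and 3, all $N$ | $N\tau^{\beta-1}$, $N\tau^{\beta-2}$ | $N^2B^{-1+1/\beta}$, $N^2B^{-1+2/\beta}$ |
| Theorem 4, all $N$ | not applicable | $N^2(\log B)^2/B$, $N^2(\log B)^4/B$ |

## 5 Examples

### 5.1 Toy example: a Gaussian location model

Doucet et al. (2013) noted that a static perturbation has bias quadratic in $N$ for a Gaussian location model. The same holds for every Gaussian random walk.

Let the latent space be a single point, $Y_n\sim\mathcal N(\phi,1)$, $y_n^*=1$ and $\theta=0$. The score and the observed information both equal $N$. Use (5) on the whole series, with $\sigma=\tau$, standard normal $Z_i$ and arbitrary $\tau_{1:N}$.

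Given $\check\Theta_0$, the observation vector is normal with mean $\check\Theta_0\mathbf 1$ and some covariance $\Sigma\succeq I_N$. Put $N_*=\mathbf 1^\top\Sigma^{-1}\mathbf 1\le N$. The posterior of $\check\Theta_0$ has precision $\tau^{-2}+N_*$ and mean $N_*/(\tau^{-2}+N_*)$. The approximations in Theorems 3 and 4 of Nguyen and Ionides (2017) therefore both equal $N_*/(1+N_*\tau^2)$, and their error is at least

$$N-\frac N{1+N\tau^2}=\frac{N^2\tau^2}{1+N\tau^2}.$$

So the constants in those theorems are at least $N^2$ for this model, and at fixed $\tau$ the relative error tends to one as $N\to\infty$. The model satisfies Assumptions 2 and 3 for every $\beta$, so Theorem 2 gives relative error $O(\tau^{\beta-k})$ uniformly in $N$.

### 5.2 Mixing models with smooth densities

Suppose that, for $|v|\le1$,

$$\begin{aligned}\mu(dx;\theta+v)&=e^{\gamma_0(v;x)}\mu(dx;\theta),\\ f_n(x'\mid x;\theta+v)\,g_n(x';\theta+v)&=e^{\gamma_n(v;x,x')}f_n(x'\mid x;\theta)\,g_n(x';\theta),\end{aligned}$$

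where the $\gamma_n$ are measurable and vanish at $v=0$.

**Proposition 1** *Suppose Assumption 3, and let $K_0\ge1$.*

*(a) If $v\mapsto\gamma_n$ is $(\beta,K_0)$-smooth at $0$ for all $n,x,x'$, then Assumption 2 holds with $K$ depending only on $\beta$, $K_0$ and $A$.*

*(b) If these functions extend holomorphically to the complex unit ball with modulus at most $K_0$, then Assumption 4 holds with $K=1$ once the ball of radius $1/(16A^2K_0)$ is rescaled to radius one.*

*Proof.* Appendix A.7.

This covers, for example, time-homogeneous models with compact state and observation spaces and positive, smooth densities. Regularity results of this kind are known (Tadić and Doucet 2019). We include a proof because we need parameters that vary with time.

## 6 Conclusion

The $O(\tau^2)$ error of iterated smoothing and its quadratic growth with the series length can both be removed, while keeping random walk perturbations and bootstrap filters. The resulting rates determine, up to constants, the number of simulations needed to compute the score and observed information of a mixing POMP model.

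The results have limits. Uniformity in $N$ rests on Assumption 3, which usually fails on noncompact state spaces. The tuning uses the smoothness and mixing constants. We have not optimized the constants in the bounds, and we make no claim about numerical performance at small budgets. Theorem 5 concerns independent simulator calls, so it does not restrict methods that differentiate the simulator or reuse its random numbers.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Subtracting a constant, assume $F(\iota\theta)=0$. Let $z_0=1/\{4(q+1)HR\}$, so that (3) reads $p\tau\le z_0/2$. For complex $z$, put $P(zW)=\sum_{j=1}^qz^jP_j(W)$. Define $\tilde M_k(z)$ as in (1), with the weight $e^{P(zW)}$ in place of $e^{F(\iota\theta+\sigma W)}$.

*Replacing $F$ by $P$.* For $|z|\le z_0$ and $0\le\sigma\le z_0$, Definition 1 gives

$$|P(zW)|\le qHR|z|\le\tfrac14,\qquad|F(\iota\theta+\sigma W)|\le(q+1)HR\sigma\le\tfrac14.\tag{11}$$

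At $z=\sigma$, both weights lie in $[e^{-1/4},e^{1/4}]$, and they differ by at most $e^{1/4}H\sigma^\beta\|W\|^\beta$. Since $Z$ is bounded,

$$|M_k(\sigma)-\tilde M_k(\sigma)|\le CH\sigma^\beta\,\mathbb E\|W\|^\beta.\tag{12}$$

*A power series.* By (11), $|\mathbb Ee^{P(zW)}|\ge2-e^{1/4}>0.7$ for $|z|\le z_0$. Hence $\tilde M_k$ is holomorphic and bounded by $C$ on this disc. The pair $(Z,W)$ has the same law as $(-Z,-W)$, so $\tilde M_1$ is odd and $\tilde M_2$ is even. Also $\tilde M_2(0)=0$. Cauchy's estimates now give

$$\tilde M_k(z)=\sum_{i\ge0}c_{k,i}\,z^{k+2i},\qquad|c_{k,i}|\le Cz_0^{-k-2i}.$$

*The leading coefficient.* Write $S=\nabla\ell(\theta)$, so that $P_1(\iota Z)=S^\top Z$. As $W^\circ$ is centered and independent of $Z$, we have $c_{1,0}=\mathbb E[ZP_1(W)]=S$.

For $k=2$, expand

$$e^{P(zW)}=1+zP_1(W)+z^2Q(W)+O(z^3),\qquad Q=P_2+P_1^2/2.$$

The first two terms have zero expectation against $ZZ^\top-I_d$. The quadratic form $Q(W)$ is the sum of $Q(\iota Z)$, $Q(W^\circ)$ and a bilinear cross term. The last two also have zero expectation against $ZZ^\top-I_d$, by independence and centering.

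Assumption 1 gives $\mathbb E[(ZZ^\top-I_d)\,Z^\top GZ]=2G$ for symmetric $G$. Since $Q(\iota Z)=\frac12Z^\top\{\nabla^2\ell(\theta)+SS^\top\}Z$, it follows that

$$\mathbb E[(ZZ^\top-I_d)e^{P(zW)}]=z^2\{\nabla^2\ell(\theta)+SS^\top\}+O(z^3).$$

Divide by $\mathbb Ee^{P(zW)}=1+O(z^2)$ and subtract $\tilde M_1\tilde M_1^\top=z^2SS^\top+O(z^4)$. This gives $c_{2,0}=\nabla^2\ell(\theta)$.

*Extrapolation.* The $a_j$ are the Lagrange weights for evaluation at zero from the nodes $1^2,\dots,p^2$. Thus $\sum_ja_j=1$, and $\sum_ja_jj^{2i}=0$ for $1\le i<p$. Using $j\tau\le z_0/2$,

$$\Big|\sum_ja_j(j\tau)^{-k}\tilde M_k(j\tau)-c_{k,0}\Big|\le C\sum_j|a_j|\sum_{i\ge p}z_0^{-k}\Big(\frac{j\tau}{z_0}\Big)^{2i}\le C\tau^{-k}\Big(\frac\tau{z_0}\Big)^{2p+k}.$$

Since $2p+k\ge\beta+1$ and $\tau\le z_0$, this is at most $C\tau^{-k}(HR\tau)^{\beta+1}$. Together with (12), it proves (4). ∎

### A.2 Proof of Theorem 2

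We first record standard consequences of Assumption 3. For a parameter path $\vartheta$ in $U$, define $b_{t,t}=1$ and

$$b_{n-1,t}(x;\vartheta)=\int f_n(x'\mid x;\vartheta_n)\,g_n(x';\vartheta_n)\,b_{n,t}(x';\vartheta)\,\lambda(dx').$$

For any lag $1\le L\le N$, with blocks as in (7), put

$$\ell^L=\sum_{i=1}^T(\ell_{s_i,t_i}-\ell_{s_i,r_i}).$$

**Lemma 1** *Under Assumption 3, for all $x,x'$,*

$$0<b_{n,t}(x;\vartheta)\le A^2b_{n,t}(x';\vartheta),\qquad g_n(x;\vartheta_n)\,b_{n,t}(x;\vartheta)\le A^4b_{n-1,t}(x';\vartheta).\tag{13}$$

*Moreover $\sup_U|\ell^L-\ell|\le A^2Ne^{-L/A^2}$, and $\ell^L=\ell$ if $L=N$.*

*Proof.* The first part of (13) follows from the bounds on $f_{n+1}$ and positivity of the integrals of the $g_i$. For the second, note that

$$b_{n-1,t}(x')\ge A^{-1}\,\inf b_{n,t}\int g_n\,d\lambda\ge A^{-4}\,b_{n,t}(x)\,g_n(x).$$

Fix $\phi\in U$. Since $\ell=\sum_i(\ell_{0,t_i}-\ell_{0,r_i})$, only blocks with $s_i>0$ contribute to $\ell^L-\ell$. There are none if $L=N$. Take such a block and drop the index $i$, so that $r-s=L$.

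Condition on the observations up to time $r$. Whether the model starts at time $0$ or at time $s$, the chain $X_{s:r}$ then has the transition kernels

$$\Pi_n(x,dx')=\frac{f_n(x'\mid x)\,g_n(x')\,b_{n,r}(x')}{b_{n-1,r}(x)}\,\lambda(dx')\ge A^{-2}\lambda_n(dx'),\tag{14}$$

where $\lambda_n$ is the probability measure proportional to $g_nb_{n,r}\lambda$. By Doeblin's contraction, the two filtering laws $\pi$ and $\pi'$ of $X_r$ differ by at most $(1-A^{-2})^L\le e^{-L/A^2}$ in total variation.

Now $\ell_{0,t}-\ell_{0,r}=\log\pi(b_{r,t})$ and $\ell_{s,t}-\ell_{s,r}=\log\pi'(b_{r,t})$. By (13), these differ by at most

$$\frac{|\pi(b_{r,t})-\pi'(b_{r,t})|}{\inf b_{r,t}}\le A^2e^{-L/A^2}.$$

Summing over at most $N$ blocks proves the lemma. ∎

Every window has length at most $2L$, so we apply Theorem 1 with $H=2KL$ and $R=3R_0L$. By (6), $HR\le C\log^2(1/\tau)$ for $\tau\le1/2$. Choose $\tau_*\le1/2$ so that both (3) and $(HR)^{\beta+1}\tau\le1$ hold for all $\tau\le\tau_*$.

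Each coordinate of $W_n$ is a sum of independent centered bounded terms, whose squared bounds add up to at most $2R_0^2\nu^2$. Hoeffding's inequality and Doob's $L^\beta$ inequality give $\mathbb E\|W\|^\beta\le C\nu^\beta$. Hence, on each window,

$$|D_k^{s,t}-\nabla^k\ell_{s,t}(\theta)|\le CL\nu^\beta\tau^{\beta-k}.$$

There are at most $2T\le4N/L$ windows, so

$$|D_k^L-\nabla^k\ell^L(\theta)|\le CN\nu^\beta\tau^{\beta-k}.\tag{15}$$

It remains to bound the derivatives of $\Delta=\ell^L-\ell$. Lemma 1 and (6) give $\sup_U|\Delta|\le A^2N\tau^\beta$. The windows have total length at most $N+2(T-1)L\le3N$, so $\Delta$ is $(\beta,4KN)$-smooth at $\theta$. Let $P_j^\Delta$ be its polynomials in Definition 1. For a unit vector $u$ and $z\in[-1,1]$,

$$\Big|\sum_{j=1}^qz^j\tau^jP_j^\Delta(u)\Big|\le2\sup_U|\Delta|+4KN\tau^\beta\le CN\tau^\beta.$$

All norms on the polynomials of degree at most $q$ are equivalent, so $\tau^k|P_k^\Delta(u)|\le CN\tau^\beta$. Therefore $|\nabla^k\Delta(\theta)|\le CN\tau^{\beta-k}$. Adding this to (15) completes the proof. ∎

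### A.3 Proof of Theorem 3

We need two lemmas. The first is a fourth moment analogue of the variance bound of Cérou et al. (2011), adapted to a parameter process that need not mix.

**Lemma 2** *Suppose Assumption 3, and consider a run with $L$ particles on a window with $t-s\le2L$. Let the parameter either follow (5) or be constant. Suppose its possible paths lie in $U$, and that any two of them satisfy*

$$|\check\ell_{n,t}(\vartheta_{n:t})-\check\ell_{n,t}(\vartheta'_{n:t})|\le1,\qquad s\le n<t.\tag{16}$$

*Let $\mathcal Z=\mathbb E\exp\check\ell_{s,t}(\check\Theta_{s:t})$. Then $\mathbb E\hat{\mathcal L}=\mathcal Z$ and $\mathbb E(\hat{\mathcal L}/\mathcal Z)^4\le C$.*

*Proof.* The quantity $\exp\check\ell_{n,t}(\vartheta)$ is an average of $b_{n,t}(\cdot\,;\vartheta)$. So (13) and (16) give, for any states and any two possible paths,

$$\begin{aligned}b_{n,t}(x;\vartheta)&\le eA^4\,b_{n,t}(x';\vartheta'),&&s\le n\le t,\\ g_n(x;\vartheta_n)\,b_{n,t}(x;\vartheta)&\le A_1\,b_{n-1,t}(x';\vartheta'),&&s<n\le t,\end{aligned}\tag{17}$$

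where $A_1=eA^8$.

Let $\xi_n$ be the extended state. Its potential is $G_n=g_n(X_n;\check\Theta_n)$ for $n>s$, and $G_s=1$. Put

$$h_n(\xi)=\mathbb E\Big[\prod_{i=n}^tG_i\ \Big|\ \xi_n=\xi\Big].$$

Write $\langle\cdot\rangle_n$ for the unweighted average over the particles at time $n$ before resampling. Define

$$\Gamma_{s-1}=\mathcal Z,\qquad\Gamma_n=\langle h_n\rangle_n\prod_{i=s}^{n-1}\langle G_i\rangle_i,$$

with $\Gamma_n=0$ once all weights have vanished. Then $\Gamma_t=\hat{\mathcal L}$.

Given the past, and while the filter survives, the particles at time $n$ are independent and identically distributed. The conditional mean of $h_n$ at one particle is $\bar h_n=\langle h_{n-1}\rangle_{n-1}/\langle G_{n-1}\rangle_{n-1}$ for $n>s$, and $\bar h_s=\mathcal Z$. Consequently

$$\Gamma_n=\Gamma_{n-1}\,\langle h_n/\bar h_n\rangle_n.$$

For $n>s$, each value of $h_n$ is an average of terms $g_nb_{n,t}$, and $\bar h_n$ is an average of terms $b_{n-1,t}$. For $n=s$, both are averages of terms $b_{s,t}$. By (17), $0\le h_n/\bar h_n\le A_1$.

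The factor $\langle h_n/\bar h_n\rangle_n$ therefore lies in $[0,A_1]$, has conditional mean one, and has conditional variance at most $A_1/L$. Taylor's theorem for $x^4$ at $x=1$ bounds its conditional fourth moment by $1+6A_1^3/L$. There are at most $3L$ factors, so $\mathbb E\hat{\mathcal L}=\mathcal Z$ and $\mathbb E(\hat{\mathcal L}/\mathcal Z)^4\le\exp(18A_1^3)$. ∎

The second lemma is the argument of Blanchet et al. (2019), with the uniformity we require.

**Lemma 3** *Let $V$ take values in a closed convex subset $\mathcal V$ of a Euclidean space, with mean $v$ and $\mathbb E|V-v|^4\le C_1$. Let $\Phi$ be measurable with $|\Phi|\le c$ on $\mathcal V$. Suppose that, within distance $1/2$ of $v$, it agrees on $\mathcal V$ with a function whose first two derivatives on that ball are bounded by $C_1c$. Then (9) satisfies $\mathbb E\hat\Phi=\Phi(v)$ and $\mathbb E|\hat\Phi|^2\le Cc^2$, where $C$ depends only on $C_1$ and the dimensions.*

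*Proof.* For all $u\in\mathcal V$,

$$|\Phi(u)-\Phi(v)-\Phi'(v)(u-v)|\le Cc\,|u-v|^2.\tag{18}$$

This follows from Taylor's theorem if $|u-v|\le1/2$, and from the bounds on $\Phi$ and $\Phi'(v)$ otherwise. The average $\bar V_n$ of $n$ independent copies of $V$ satisfies $\mathbb E|\bar V_n-v|^4\le Cn^{-2}$.

Let $\delta_l$ be the expression in braces in (9) when $\Lambda=l$. The affine part of $\Phi$ cancels in $\delta_l$, so (18) gives $\mathbb E|\delta_l|^2\le Cc^24^{-l}$. The correction term in (9) thus has second moment

$$\sum_{l\ge1}\frac{3^l}2\,\mathbb E|\delta_l|^2\le Cc^2.$$

Its mean is the absolutely convergent sum of the terms $\mathbb E\delta_l=\mathbb E\Phi(\bar V_{2^l})-\mathbb E\Phi(\bar V_{2^{l-1}})$. By (18), $\mathbb E\Phi(\bar V_n)\to\Phi(v)$. The sum therefore telescopes to $\Phi(v)-\mathbb E\Phi(V_0)$. ∎

We now prove the theorem. For $\sigma\le p\tau$, condition (3) keeps the perturbed paths in $U$. As in (11), it also gives $|\check\ell_{n,t}(\vartheta)-\ell_{n,t}(\theta)|\le1/4$ along each path. So (16) holds and Lemma 2 applies.

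For bounded nonnegative potentials and bounded $\varphi$, the particle filter satisfies

$$\mathbb E\Big[\langle G_t\varphi\rangle_t\prod_{n=s}^{t-1}\langle G_n\rangle_n\Big]=\mathbb E\Big[\varphi(\xi_t)\prod_{n=s}^tG_n(\xi_n)\Big]$$

(Del Moral 2004, Sect. 7.4). Thus $V/\mathcal Z$ has mean $(1,\check{\mathbb E}_\sigma[Z_s],\check{\mathbb E}_\sigma[Z_sZ_s^\top])$. It has a bounded fourth moment by Lemma 2, and it lies in the cone

$$\mathcal V=\{(w,u,G):|u|\le R_0w,\ |G|\le R_0^2w\}.$$

The function (8) is bounded on $\mathcal V$. It has bounded derivatives within distance $1/2$ of the mean, since $w\ge1/2$ there. It is also invariant under scaling, so dividing $V$ by $\mathcal Z$ does not change (9). By Lemma 3, each $\hat M_k$ is unbiased with second moment at most $C$.

Each recorded value in Algorithm 1 therefore has mean $D_k^L$ and second moment at most $CT^2\tau^{-2k}$.

A run makes at most $L(2L+1)\le3L^2$ calls, and (9) uses $1+\sum_{l\ge1}2(2/3)^l=5$ runs on average. A replicate thus has expected cost at most $2p\cdot5\cdot3L^2=30pL^2$, and the budget is respected. Since $n_B\ge B/(60pL^2)$ and $TL\le2N$,

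$$\mathbb E|\hat D_k-D_k^L|^2\le\frac{CT^2}{n_B\,\tau^{2k}}\le\frac{CN^2}{B\,\tau^{2k}}.$$

For $\tau=B^{-1/(2\beta)}$ we have $L\le\lceil\frac12A^2\log B\rceil$. The conditions on $\tau$ and $B$ then hold for all $B\ge B_*$, whatever the value of $N$. Adding the squared bias from Theorem 2 gives (10). ∎

### A.4 Proof of Theorem 4

It suffices to estimate the $k$th derivative at zero of $h(z)=\ell(\theta+zu)-\ell(\theta)$ for a unit vector $u$. Indeed, $\nabla^k\ell(\theta)$ is a fixed linear function of at most $d^2$ such derivatives, and we split the budget equally among them.

Set $n_0=\lceil\log_2B\rceil\ge2$ and $L=\min\{N,\lceil A^2\log B\rceil\}$, and use the blocks (7).

*A differentiation formula.* Fix a real Schwartz function $\kappa$ with $\int\kappa(x)e^{\mathrm i\omega x}dx=1$ for $|\omega|\le1$. This is a flat-top kernel (Politis and Romano 1999). Put $\kappa_k=(-1)^k\kappa^{(k)}$ and

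$$\mathcal Dh=(2n_0)^k\int\kappa_k(x)\,h\big(\tfrac12\sin(x/n_0)\big)\,dx.$$

Integration by parts gives $\int\kappa_k(x)e^{\mathrm i\omega x}dx=(\mathrm i\omega)^k$ for $|\omega|\le1$. If $P$ is a polynomial of degree at most $n_0$, then $P(\frac12\sin x)$ is a trigonometric polynomial of degree at most $n_0$. Hence, for $k=1,2$,

$$\mathcal DP=2^k\frac{d^k}{dx^k}P\big(\tfrac12\sin x\big)\Big|_{x=0}=P^{(k)}(0).$$

Take $P$ to be the Taylor polynomial of $h$ of degree $n_0$, and let $h^L(z)=\ell^L(\theta+zu)-\ell^L(\theta)$. On $[-\frac12,\frac12]$, Cauchy's estimates give $|h-P|\le KN2^{-n_0}\le KN/B$. Lemma 1 gives $|h^L-h|\le2A^2N/B$. Therefore

$$|\mathcal Dh^L-h^{(k)}(0)|=|\mathcal D(h^L-P)|\le Cn_0^kN/B.\tag{19}$$

*The estimator.* Draw a block $i$ uniformly, and draw $\zeta$ from the density $|\kappa_k|/\|\kappa_k\|_1$. Put

$$\phi=\theta+\tfrac12\sin(\zeta/n_0)\,u,\qquad c=2+KL|\zeta|/n_0.$$

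Note that $c\le C(1+|\zeta|)$. For either window $(s,t)$ of the block, let $\delta_{s,t}=\ell_{s,t}(\phi)-\ell_{s,t}(\theta)$. Schwarz's lemma gives $|\delta_{s,t}|\le2KL|\phi-\theta|\le c-2$.

Let $V$ be the pair of likelihood estimates from two runs on this window, with constant parameters $\phi$ and $\theta$. Let $\Phi(v_1,v_2)$ be $\log(v_1/v_2)$ clipped to $[-c,c]$, and zero if $v_1v_2=0$. Let $\hat\delta_{s,t}$ be the resulting estimator (9).

To analyze it, divide each coordinate of $V$ by its mean. By Lemma 2, the rescaled vector has mean $(1,1)$ and a bounded fourth moment. In the rescaled coordinates, $\Phi$ is the clipped value of $\delta_{s,t}+\log(v_1/v_2)$. Within distance $1/2$ of $(1,1)$ no clipping occurs, because $\log3<2$. Lemma 3 shows that, given $(i,\zeta)$, the estimate $\hat\delta_{s,t}$ has mean $\delta_{s,t}$ and second moment at most $C(1+\zeta^2)$.

One replicate is

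$$T(2n_0)^k\,\|\kappa_k\|_1\operatorname{sign}\{\kappa_k(\zeta)\}\,\big(\hat\delta_{s_i,t_i}-\hat\delta_{s_i,r_i}\big).$$

It has mean $\mathcal Dh^L$ and expected cost at most $60L^2$. Its second moment is at most $CT^2n_0^{2k}$, since $\mathbb E\zeta^2<\infty$. For $B\ge B_*$, the average of $\lfloor B/(60d^2L^2)\rfloor\ge1$ independent replicates has variance at most $CN^2n_0^{2k}/B$. Together with (19), this proves the theorem. ∎

### A.5 Proof of Theorem 5

We use Le Cam's two-point method (Tsybakov 2009, Chap. 2). Let the states and observations be binary, with $\lambda$ and $\mu$ uniform. Take $y_n^*=1$ and $g_n(x;\phi)=(1+x)/3$. Write $\chi(z)=\sin(z+\pi/4)$ and, for $0\le\eta\le1/10$, set

$$\mathbb P(X_n=1\mid X_{n-1};\phi)=\tfrac32\exp\big\{\eta\,\chi\big(\omega[\phi-\theta]_1\big)\big\}-1,$$

where $[\cdot]_1$ is the first coordinate. This probability is within $2\eta$ of $1/2$ for every $\phi$, so Assumption 3 holds. The states are independent, and

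$$\check\ell_{s,t}(\vartheta)=-(t-s)\log2+\eta\sum_{n=s+1}^t\chi\big(\omega[\vartheta_n-\theta]_1\big).$$

We compare the null model, in which $\eta$ is replaced by zero, with the alternative $\eta=B^{-1/2}/10$. The null model satisfies all the assumptions.

For part (a), take $\omega=B^{1/(2\beta)}\ge1$. The Taylor coefficients of $\chi$ have modulus at most one. Its remainder after degree $q$ is at most $\min(|z|^{q+1},2|z|^q)\le2|z|^\beta$. Since $2\eta\omega^\beta=1/5$, the alternative satisfies Assumption 2.

For part (b), take $\omega=\frac12\log B$. For complex $|z|<1$, we have $\eta|\chi(\omega z)-\chi(0)|\le2\eta e^\omega=1/5$. So the alternative satisfies Assumption 4.

In both cases, the first entries of $\nabla^k\ell(\theta)$ under the two models differ in modulus by

$$\delta=N\eta\,\omega^k/\sqrt2.$$

The two models share $\mu$ and $g_n$. For a call to any transition simulator, the Kullback–Leibler divergence of the null from the alternative is at most

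$$-\tfrac12\log(1-16\eta^2)\le16\eta^2.$$

Apply the chain rule to the record of the first $n$ calls, padded with a dummy value after the algorithm stops, and let $n\to\infty$. The expected number of calls under the null is at most $B$. So the divergence between the laws of the output is at most $16\eta^2B=0.16$. By Pinsker's inequality, their total variation distance is less than $0.3$.

The probabilities of an error of at least $\delta/2$ under the two models therefore sum to at least $0.7$. Under one of the models, the mean squared error is at least

$$0.35\,\frac{\delta^2}4\ge\frac{\delta^2}{12}=\frac{N^2\omega^{2k}}{2400\,B}.$$

Substituting the two values of $\omega$ completes the proof. ∎

### A.6 Proof of Corollary 1

Let $\epsilon_m=\theta_m-\hat\theta$. We have $\nabla\ell(\theta_{m-1})/N=-\bar{\mathcal I}\epsilon_{m-1}$, where $\bar{\mathcal I}$ is the average of $\mathcal I$ over the segment from $\hat\theta$ to $\theta_{m-1}$. Before projection, the new error is

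$$\hat{\mathcal I}_m^{-1}\Big[(\hat{\mathcal I}_m-\bar{\mathcal I})\,\epsilon_{m-1}+\{\hat D_1-\nabla\ell(\theta_{m-1})\}/N\Big].$$

Projection onto $\mathcal B$ does not increase its norm. Raising eigenvalues to $\alpha$ is the Frobenius projection onto a convex set containing $\mathcal I(\theta_{m-1})$, so

$$|\hat{\mathcal I}_m-\bar{\mathcal I}|\le\alpha/5+|\hat D_2-\nabla^2\ell(\theta_{m-1})|/N.$$

Conditioning on $\theta_{m-1}$ and applying (10) gives

$$\mathbb E|\epsilon_m|^2\le\Big(\frac3{25}+CB_m^{-(\beta-2)/\beta}\Big)\mathbb E|\epsilon_{m-1}|^2+CB_m^{-(\beta-1)/\beta}.$$

Choose $B_0\ge B_*$ so that the factor in parentheses is at most $1/4$. The last term decreases by a factor of at most two per iteration, so the claim follows by induction. The analytic case is identical, with the bounds of Theorem 4. ∎

### A.7 Proof of Proposition 1

Fix a window $(s,t)$, and let $\mathbb E^*$ denote expectation under its smoothing law at $\theta$. Within this proof, $\gamma_s$ denotes the term coming from $\mu$. Then

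$$\check\ell_{s,t}(\iota\theta+u)-\ell_{s,t}(\theta)=\log\mathbb E^*\exp\sum_{n=s}^t\gamma_n(u_n).\tag{20}$$

*A zero-free region.* Put $\epsilon=A^{-2}$. We claim that $\mathbb E^*\exp\sum_nh_n\ne0$ whenever the complex functions $h_s(X_s)$ and $h_n(X_{n-1},X_n)$ have modulus at most $\epsilon/8$. The argument is an elementary form of complex cone contraction (Rugh 2010).

We show by backward induction that

$$\mathbb E^*\Big[\exp\sum_{i>n}h_i\ \Big|\ X_n=x\Big]=c_n\{1+w_n(x)\},\qquad c_n\ne0,\quad\sup|w_n|\le\tfrac12.$$

This is trivial for $n=t$. Given the statement for $n$, we have

$$|e^{h_n}(1+w_n)-(1+w_n)|\le\tfrac32(e^{\epsilon/8}-1)\le\epsilon/4.$$

As in (14), the smoothing kernel is $\epsilon\lambda_n+(1-\epsilon)\Pi_n'$ for a probability measure $\lambda_n$ and a Markov kernel $\Pi_n'$. Applying it to $e^{h_n}(1+w_n)$ gives $1+\epsilon\lambda_n(w_n)+w'(x)$, where

$$|w'|\le\frac{1-\epsilon}2+\frac\epsilon4=\frac12\Big(1-\frac\epsilon2\Big)\le\frac12\,|1+\epsilon\lambda_n(w_n)|.$$

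Factoring out $1+\epsilon\lambda_n(w_n)$ completes the induction. Finally, $e^{h_s}(1+w_s)$ stays within $3/4$ of one, so its mean is nonzero. This proves the claim.

We also use the Borel–Carathéodory inequalities. Suppose $h$ is holomorphic on $|z|<z_0$, with $h(0)=0$ and $\operatorname{Re}h\le M$. Then its $j$th Taylor coefficient has modulus at most $2Mz_0^{-j}$, and $|h|\le2M$ on $|z|\le z_0/2$.

*Part (a).* Replace each $\gamma_n$ in (20) by its Taylor polynomial $\tilde\gamma_n$ of degree $q$, and call the resulting smooth function $\tilde F(u)$. The replacement changes (20) by at most $2K_0(t-s)\|u\|^\beta$.

Let $z_0=\epsilon/(8qK_0)$ and $\|u\|=1$. For complex $|z|<z_0$, we have $|\tilde\gamma_n(zu_n)|\le\epsilon/8$. By the claim, $z\mapsto\tilde F(zu)$ extends holomorphically to this disc. Its real part is at most $(t-s+1)/8\le(t-s)/4$. Hence the homogeneous Taylor terms of $\tilde F$ satisfy

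$$|P_j(u)|\le(t-s)\,z_0^{-j}\|u\|^j,\qquad j\ge1.$$

For $\|u\|\le z_0/2$, the remainder after degree $q$ is at most $2(t-s)(\|u\|/z_0)^{q+1}$. For $z_0/2<\|u\|\le1$, we have $|\tilde F(u)|\le2qK_0(t-s)$, and the polynomial terms are bounded as above. In both cases the remainder is at most $(t-s)\|u\|^\beta$ times a constant depending only on $\beta$, $K_0$ and $A$. This gives Assumption 2.

*Part (b).* Schwarz's lemma gives $|\gamma_n(v)|\le\epsilon/8$ on the complex ball $|v|<\epsilon/(8K_0)$. By the claim, (20) with $u=\iota v$ extends holomorphically to this ball, with real part at most $(t-s)/4$. Applying the Borel–Carathéodory inequality on complex lines bounds its modulus by $(t-s)/2$ on the ball of half that radius. ∎
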